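\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\CEA}{C_{\operatorname{EA}}}
\newcommand{\e}{\mathrm{e}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{The entanglement cost of position-based coding for classical communication over quantum channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position-based coding attains the entanglement-assisted capacity with a sender who only chooses which of her systems to transmit. Its price is one entangled state for every message. We ask whether a better shared state, correlated across all of the sender's systems, can lower this price, and we show that to leading order it cannot. Consider $n$ uses of a finite-dimensional memoryless channel and a rate $r$ strictly between its unassisted and entanglement-assisted capacities. The least entanglement with which such a sender attains average error $\varepsilon\in(0,1)$ is $(1-\varepsilon+o(1))\,2^{nr}\,n\,q^{\ast}(r)$ ebits, where $q^{\ast}(r)$ is the entanglement rate that an unrestricted sender needs. The converse rests on a Chernoff bound for noncommuting tests that share one quantum memory. For multiple-access channels, at positive rates and vanishing error, we show that the entanglement needed \textit{per message} likewise equals, to leading order, the entanglement needed by an entire unrestricted code. Finally, if the sender transmits $k$ selected systems of $\ell$ channel inputs each, then vanishing error at rate $r$, as $\ell\to\infty$, costs $\Theta(\ell\max\{k,2^{\ell r}\})$ ebits.
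\end{abstract}

\section{Introduction}

Shared entanglement can increase the rate at which a quantum channel carries classical information. Without it, the optimal rate is the regularized Holevo information $C$ \cite{Hol98,SW97}. With an unlimited supply, it is the mutual information $\CEA$ of the channel \cite{BSST02}. Shor determined the trade-off between these two extremes \cite{Sho04}: a rate $r\in(C,\CEA)$ can be reached with a certain number $q^{\ast}(r)$ of ebits per channel use, and with no fewer. In particular, good codes need an amount of entanglement that is only linear in the blocklength.

Position-based coding, introduced by Anshu, Jain, and Warsi \cite{AJW19}, reaches $\CEA$ in a different way. The sender holds one system for each message, and she transmits the system that bears the label of her message. We call these systems \textit{ports}. Qi, Wang, and Wilde \cite{QWW18} related the method to pulse-position modulation and used it to obtain error exponents, second-order rates, and a one-shot bound for multiple-access channels. Sharper one-shot bounds followed \cite{Che23}. In these works, each port is a share of its own copy of an entangled state, so that a code of rate $r$ and blocklength $n$ calls for $2^{nr}$ copies.

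For classical-input channels, the copies can be taken to be classical, and they can then be removed by derandomization \cite[Section~4.2]{QWW18}. This suggests the following question: \textit{how much of the entanglement in a position-based code can be removed, if the sender is still to do nothing but select a port?} There are reasons to hope for savings. Only one port is ever sent, and the error analysis involves only two ports at a time. Moreover, the ports need not be independent. In port-based teleportation, which is dual to dense coding with a sender of this kind \cite{CL24}, correlations among the ports reduce the error quadratically \cite{IH09}.

In this paper, we allow an arbitrary state of the ports and the receiver's memory, together with an arbitrary decoder. Our main result, Theorem~\ref{thm:main}, holds for every finite-dimensional memoryless channel and every $r\in(C,\CEA)$. It states that the best success probability attainable with $Q$ ebits is
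\begin{equation}
(1+o(1))\,\min\left\{1,\ \frac{Q}{2^{nr}\,n\,q^{\ast}(r)}\right\},
\label{eq:intro}
\end{equation}
as long as this expression is not exponentially small in $n$. Thus each message that can be decoded costs as much entanglement as a whole optimal code, and independent ports are optimal, including the leading constant. The converse also holds when $Q$ is the entanglement of formation of the shared state.

We then give two extensions, both for vanishing error. Theorem~\ref{thm:mac} treats multiple-access channels with any number of senders and positive rates. It identifies the region of rates and entanglement per message for position-based codes with the region of rates and total entanglement for unrestricted codes. Theorem~\ref{thm:multi} treats the analog of multi-pulse modulation, in which the sender transmits $k$ ports of $\ell$ channel inputs each. For $r\in(C,\CEA)$ and $\ell\to\infty$, the cost is of order $\ell\max\{k,2^{\ell r}\}$. Hence such a sender can manage with linear entanglement exactly when $2^{\ell r}=O(k)$.

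The large entanglement requirement of position-based coding is well recognized. The closest earlier work is that of Anshu and Jain \cite{AJ22}, who reduced it exponentially while retaining a near-optimal one-shot rate. Their sender applies quantum operations to her share, and \eqref{eq:intro} shows that some such change of encoder is unavoidable. The overhead has also been discussed for optical pulse-position schemes \cite{CZG23}, and it has been observed that the entanglement is not all consumed \cite{DPW19}. Our results concern the amount that has to be present. Permutations of single channel inputs, combined with local operations, were used as encoders in \cite{Sho04,WH21}. We are not aware of an earlier determination of the entanglement needed by a sender who selects a port of an arbitrary state.

The intuition behind \eqref{eq:intro} is monogamy of entanglement \cite{KW04}. An entropic argument suffices at vanishing error, as we show in Section~\ref{sec:mac}, but it says nothing once the error $\varepsilon$ is so large that $(1-\varepsilon)r\leq C$. Our main tool is instead Lemma~\ref{lem:chernoff}, which limits how many noncommuting tests on a shared memory can succeed. It uses an operator exponential moment, as in \cite{AW02}, and the classical idea of deriving a Chernoff bound from the probabilities that all events in a subset occur \cite{PS97}. Other bounds on sums of positive operators appear in the study of monogamy games \cite{TFKW13,BT26b}. To apply the lemma, we need an exponential strong converse for Shor's trade-off. For the unassisted capacity, such a converse was recently proved by Cheng and Tomamichel \cite{CT26} and by Beigi and Tomamichel \cite{BT26a}. We adapt the polynomial method of \cite{BT26a}, which builds on \cite{KBK26,AKLV13}, to a receiver with a bounded memory.

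The paper proceeds as follows. Section~\ref{sec:prelim} collects definitions and the results that we quote. Section~\ref{sec:p2p} proves \eqref{eq:intro}. Sections~\ref{sec:mac} and~\ref{sec:multi} treat multiple-access channels and multi-pulse codes, and Section~\ref{sec:conclusion} lists open questions. Two lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Notation.} All systems are finite-dimensional, and $|R|$ is the dimension of $R$. We write $\log$ for $\log_2$, $H$ for the von Neumann entropy, and $h$ for the binary entropy. A channel $\cN_{A\to B}$ has a Stinespring isometry $V_{A\to BE}$ and a complementary channel $\widehat{\cN}_{A\to E}$. For a vector $|\phi\rangle$, not necessarily normalized, $\phi_X$ denotes the marginal of $|\phi\rangle\langle\phi|$ on $X$. The entanglement of formation $E_F(\psi)$ of a state $\psi_{AR}$ is the least average of $H(R)$ over decompositions of $\psi$ into pure states, so that $E_F(\psi)\leq\log|R|$. We use standard facts such as the Fano and Fannes inequalities, typical projectors, and the gentle operator lemma \cite{Wil17}.

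\bigskip
\textbf{Tests and their level.} A \textit{test} is an operator $T$ with $0\leq T\leq I$. We say that a test $T_{BR}$ has \textit{level $\beta$ against} a state $\sigma_B$ if
\begin{equation}
\Tr_B\{\sigma_B T_{BR}\}\leq\beta I_R .
\end{equation}
Equivalently, for every state $\tau_R$, it accepts $\sigma_B\otimes\tau_R$ with probability at most $\beta$.

\bigskip
\textbf{Codes with limited entanglement.} Let $\cN_{A_1\cdots A_K\to B}$ be a channel with $K\geq1$ senders. In an \textit{unrestricted code}, each sender $j$ shares a state with the receiver, independently of the other senders. The receiver's share is $R_j$, and the \textit{cost} of sender $j$ is $Q_j\equiv\log|R_j|$ ebits. Each sender applies a message-dependent channel to her share, and the receiver measures $BR_1\cdots R_K$. Messages are uniform and independent, and errors are averaged over them unless we say otherwise. A tuple $(r_j,q_j)_{j=1}^K$ is \textit{achievable} if, for all $\varepsilon,\delta>0$ and all large $n$, there is a code for $\cN^{\otimes n}$ with error at most $\varepsilon$, message sizes $M_j\geq2^{n(r_j-\delta)}$, and costs $Q_j\leq n(q_j+\delta)$.

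For $K=1$, let $C(q)$ be the largest $r$ such that $(r,q)$ is achievable. We need the direct part of Shor's theorem.

\begin{lemma}[\cite{Sho04}; see also \cite{DHW08}]
\label{lem:shor}
Let $\{p_x,\rho^x\}$ be an ensemble of states on $A^N$ with average $\bar\rho$, and let $q=\frac1N\sum_xp_xH(\rho^x)$. Then
\begin{equation}
C(q)\geq q+\frac1N\Big[H(\cN^{\otimes N}(\bar\rho))-\sum_xp_xH(\widehat{\cN}^{\otimes N}(\rho^x))\Big].
\end{equation}
\end{lemma}

For every ensemble of inputs on $A^NR$ with classical label $X$, we also have
\begin{equation}
I(X;B^NR)=I(X;B^N)+I(X;R|B^N)\leq NC+2\log|R| .
\label{eq:weak}
\end{equation}
Hence $C\leq C(q)\leq C+2q$. The function $C(q)$ is nondecreasing, it is concave by time sharing, and it equals $\CEA$ for $q\geq\log|A|$. For each $r\in(C,\CEA)$, there is therefore a unique number $q^{\ast}(r)>0$ with $C(q^{\ast}(r))=r$. For example, the noiseless qubit channel has $q^{\ast}(r)=r-1$ for $1<r<2$. For $\lambda\geq0$, define
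\begin{equation}
C_\lambda\equiv\sup_{q\geq0}\,[C(q)-\lambda q].
\end{equation}
A supporting line of $C(\cdot)$ at $q^{\ast}(r)$ has a slope $\lambda>0$, because $r<\CEA$. For this slope,
\begin{equation}
C_\lambda=r-\lambda q^{\ast}(r).
\label{eq:support}
\end{equation}

\bigskip
\textbf{One-shot bounds for independent ports.} The following are the bounds of \cite[Sections~3.2 and~4.1]{QWW18}, with the free parameter there set to $c=1$.

\begin{lemma}[\cite{QWW18}]
\label{lem:qww}
Let $\theta_{R_jA_j}$ be states for $j\in[K]$. For $\cJ\subseteq[K]$, let $\omega^{\cJ}$ be the result of applying $\cN$ to their tensor product, after replacing $\theta_{R_jA_j}$ by $\theta_{R_j}\otimes\theta_{A_j}$ for all $j\in\cJ$. Suppose that sender $j$ shares $M_j$ copies of $\theta_{R_jA_j}$ with the receiver and transmits the share labeled by her message. For every test $T$ on $R_1\cdots R_KB$, there is a decoder whose error on each message tuple is at most
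\begin{equation}
2\Tr\{(I-T)\omega^{\emptyset}\}+4\sum_{\cJ\neq\emptyset}\Big[\prod_{j\in\cJ}M_j\Big]\Tr\{T\omega^{\cJ}\}.
\label{eq:qww}
\end{equation}
For $K=1$ and $s\in(0,1)$, there is a decoder whose error on each message is at most
\begin{equation}
4\cdot2^{-(1-s)[I_s(R;B)-\log M]},
\label{eq:qww-exp}
\end{equation}
where $I_s(R;B)\equiv\frac1{s-1}\log\Tr\{\omega_{RB}^s(\omega_R\otimes\omega_B)^{1-s}\}$ and $\omega=\cN(\theta)$.
\end{lemma}

The quantity $I_s(R;B)$ is additive on tensor powers and tends to $I(R;B)$ as $s\to1$.

\bigskip
\textbf{Approximation of a product projector.} We use the following form of \cite[Lemma~3]{BT26a}. The operator in it is a polynomial of degree $D$ in $\sum_i(I-P_i)$.

\begin{lemma}[\cite{BT26a}]
\label{lem:poly}
There is a universal constant $c>0$ with the following property. For every projector $P$ on $BE$ and all integers $3\leq D\leq N$, there is an operator $\widetilde P$ on $B^NE^N$ such that
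\begin{equation}
\Vert\widetilde P\Vert_\infty\leq1,\qquad\Vert\widetilde P-P^{\otimes N}\Vert_\infty\leq2^{-cD^2/N},
\end{equation}
and $\widetilde P$ is a sum of operators that each act on at most $D$ of the pairs $B_iE_i$.
\end{lemma}

\section{Entanglement cost of point-to-point position-based coding}
\label{sec:p2p}

We first define the task. A \textit{position-based code} for $\cN^{\otimes n}$ with $M$ messages consists of a state $\psi_{A_1^n\cdots A_M^nR}$ and a POVM $\{\Lambda^m_{B^nR}\}_{m=1}^M$. The sender holds the ports $A^n_1,\ldots,A^n_M$, each a copy of $A^n$, and the receiver holds $R$. To send $m$, the sender transmits $A_m^n$. The success probability is
\begin{equation}
p_{\operatorname{succ}}\equiv\frac1M\sum_{m=1}^M\Tr\{\Lambda^m\,\cN^{\otimes n}(\psi_{A_m^nR})\},
\end{equation}
and the cost is $\log|R|$. The state $\psi$ is arbitrary. Let $P^{\ast}(n,M,Q)$ be the largest success probability at cost at most $Q$, and let $Q^{\ast}(n,M,\varepsilon)$ be the least cost at which $p_{\operatorname{succ}}\geq1-\varepsilon$. When there are several senders, each has her own state of this form, independent of the others.

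\begin{theorem}
\label{thm:main}
Let $\cN$ be a finite-dimensional channel, let $C<r<\CEA$, and set $M_n=\lceil2^{nr}\rceil$. Let $Q_n=x_n\,M_n\,n\,q^{\ast}(r)$, where $x_n>0$ and $\liminf_n\frac1n\log x_n\geq0$. Then
\begin{equation}
\lim_{n\to\infty}\frac{P^{\ast}(n,M_n,Q_n)}{\min\{1,x_n\}}=1 .
\label{eq:main}
\end{equation}
In particular, for every $\varepsilon\in(0,1)$,
\begin{equation}
Q^{\ast}(n,M_n,\varepsilon)=(1-\varepsilon+o(1))\,2^{nr}\,n\,q^{\ast}(r).
\label{eq:main-cost}
\end{equation}
Both statements remain true if the cost is defined as the entanglement of formation between the ports and $R$.
\end{theorem}

The last sentence shows that neither shared randomness nor a large, weakly entangled memory changes the answer. We prove achievability in Section~\ref{sec:ach}, develop the two tools for the converse in Sections~\ref{sec:chernoff} and~\ref{sec:sc}, and complete the proof in Section~\ref{sec:converse}.

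\subsection{From an unrestricted code to a position-based code}
\label{sec:ach}

The construction loads a random codeword of a good code into each port. We state it for $K$ senders, since we use it again in Section~\ref{sec:mac}. The test that it employs is the one from the converse of \cite{MW14}.

\begin{proposition}
\label{prop:ach}
Suppose that a channel with $K$ senders has an unrestricted code with message sizes $L_j$, costs $Q_j$, and error $\varepsilon$. Then, for all $M_1,\ldots,M_K$, it has a position-based code with independent ports, message sizes $M_j$, costs $M_jQ_j$, and error at most
\begin{equation}
2\varepsilon+4\Big[\prod_{j=1}^K\Big(1+\frac{M_j}{L_j}\Big)-1\Big].
\label{eq:ach}
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Encoding:} Let $\theta^{x}_{R_jA_j}$ be the state that results when sender $j$ encodes $x$ in the given code. Its marginal on $R_j$ does not depend on $x$. Let sender $j$ share with the receiver $M_j$ copies of
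\begin{equation}
\theta_{X_jR_jA_j}\equiv\frac1{L_j}\sum_{x=1}^{L_j}|x\rangle\langle x|_{X_j}\otimes\theta^x_{R_jA_j},
\end{equation}
where the receiver holds $X_jR_j$.

\textbf{Decoding:} Apply Lemma~\ref{lem:qww} with the test $T=\sum_{\mathbf x}|\mathbf x\rangle\langle\mathbf x|\otimes\Lambda^{\mathbf x}$, where $\mathbf x=(x_1,\ldots,x_K)$ and $\{\Lambda^{\mathbf x}\}$ is the decoder of the given code.

\textbf{Error analysis:} We have $\Tr\{(I-T)\omega^\emptyset\}=\varepsilon$. In the state $\omega^{\cJ}$, the registers $X_j$ with $j\in\cJ$ are uniform and independent of everything else. The sum of $\Lambda^{\mathbf x}$ over their values is at most $I$, and so $\Tr\{T\omega^{\cJ}\}\leq\prod_{j\in\cJ}L_j^{-1}$. Now \eqref{eq:qww} gives \eqref{eq:ach}.

\textbf{Derandomization:} The error is an average over the values of all the classical registers. Fix values for which it is no larger than this average. The receiver is then left with $M_j$ copies of each $R_j$.
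\end{proof}

\subsection{A Chernoff bound for tests that share a memory}
\label{sec:chernoff}

For the converse, imagine that every port is sent through its own copy of the channel. Then $Mp_{\operatorname{succ}}$ is the expectation of a sum of $M$ tests, each acting on one output and on the common memory $R$. The tests do not commute, and so there is no joint distribution of their outcomes. Nevertheless, their levels multiply along arbitrary products, and this is enough for a Chernoff bound.

\begin{lemma}
\label{lem:chernoff}
Let $\omega$ be a state on $B_1\cdots B_LR$, where each $B_m$ is a copy of a system $B$. For each $m$, let $Z_m$ be a test on $B_mR$ of level $\beta$ against $\sigma_B$. Let $s_0\geq0$ and $\xi\in(0,1)$. Suppose that, for every nonempty $S\subseteq[L]$ with $|S|\geq s_0$, every test $T$ on $B_SR$ of level $\beta^{|S|}$ against $\sigma^{\otimes|S|}$ satisfies $\Tr\{T\omega\}\leq\xi^{2|S|}$. Then, for all $t>0$,
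\begin{equation}
\sum_{m=1}^L\Tr\{Z_m\omega\}\leq\frac{s_0\ln(1/\xi)+L\,\xi\,(\e^t-1)}{t}.
\end{equation}
\end{lemma}

\begin{proof}
Consider a word $W=Z_{m_1}Z_{m_2}\cdots Z_{m_k}$, in which letters may repeat, and let $S=\{m_1,\ldots,m_k\}$. Then $WW^\dagger$ is a test on $B_SR$. We claim that it has level $\beta^{|S|}$ against $\sigma^{\otimes|S|}$.

The claim holds for the empty word. Otherwise, write $W=W'Z_m$, so that
\begin{equation}
WW^\dagger\leq W'Z_mW'^\dagger .
\end{equation}
If $m$ already occurs in $W'$, then the two words have the same set of letters, and we use $W'Z_mW'^\dagger\leq W'W'^\dagger$. If $m$ does not occur in $W'$, then $W'$ acts trivially on $B_m$, and
\begin{equation}
\Tr_{B_m}\{\sigma_{B_m}W'Z_mW'^\dagger\}=W'\,\Tr_{B_m}\{\sigma_{B_m}Z_m\}\,W'^\dagger\leq\beta\,W'W'^\dagger .
\end{equation}
In both cases, the claim follows by induction on the length.

The Cauchy--Schwarz inequality now gives
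\begin{equation}
|\Tr\{W\omega\}|\leq\sqrt{\Tr\{WW^\dagger\omega\}}\leq\xi^{|S|-s_0}.
\label{eq:word}
\end{equation}
Indeed, for $|S|>s_0$ this follows from the hypothesis, and for $|S|\leq s_0$ the right-hand side is at least one.

The sum of $t^k/k!$ over all words, of any length $k$, whose set of letters is exactly $S$ equals $(\e^t-1)^{|S|}$. Set $Z=\sum_mZ_m$. By Jensen's inequality, the power series of the exponential, and \eqref{eq:word},
\begin{align}
\e^{t\Tr\{Z\omega\}}\leq\Tr\{\e^{tZ}\omega\}&\leq\sum_{S\subseteq[L]}(\e^t-1)^{|S|}\,\xi^{|S|-s_0}\\
&=\xi^{-s_0}\big[1+\xi(\e^t-1)\big]^L .
\end{align}
Take logarithms and use $\ln(1+y)\leq y$.
\end{proof}

\subsection{Strong converse for a receiver with bounded memory}
\label{sec:sc}

We next verify the hypothesis of Lemma~\ref{lem:chernoff} for channel outputs. That lemma needs a reference state that is a tensor power. The following lemma provides one, with no additivity assumption on the channel. Its proof is in Appendix~\ref{app:ref}.

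\begin{lemma}
\label{lem:ref}
For all $\lambda\geq0$ and $\delta>0$, there is a positive definite state $\sigma_B$ such that, for every $N$ and every state $\rho$ on $A^N$,
\begin{equation}
H(\rho)-H(\widehat{\cN}^{\otimes N}(\rho))-\Tr\{\cN^{\otimes N}(\rho)\log\sigma^{\otimes N}\}\leq N(C_\lambda+\delta)+\lambda H(\rho).
\label{eq:ref}
\end{equation}
\end{lemma}

The proof of the next proposition follows the blowing-up strategy of \cite{BT26a}. The additional points are that the level is measured against $\sigma^{\otimes N}$ and that the construction never enlarges $R$.

\begin{proposition}
\label{prop:sc}
Let $\lambda$, $\delta$, and $\sigma$ be as in Lemma~\ref{lem:ref}. There are $\gamma>0$ and $N_0$ such that the following holds for all $N\geq N_0$, all systems $R$, and all states $\psi_{A^NR}$. If a test $T$ on $B^NR$ has level $\beta>0$ against $\sigma^{\otimes N}$, and
\begin{equation}
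\log(1/\beta)\geq N(C_\lambda+3\delta)+\lambda\log|R| ,
\label{eq:sc-cond}
\end{equation}
then $\Tr\{T\,\cN^{\otimes N}(\psi)\}\leq2^{-2\gamma N}$.
\end{proposition}

\begin{proof}
Let $\mu$ be the smallest eigenvalue of $\sigma$, and write $\Sigma\equiv\sigma^{\otimes N}$. Choose $\vartheta\in(0,1/2)$ and $\gamma$ so that
\begin{equation}
h(\vartheta)+\vartheta\log(|B|^2|E|^2/\mu)\leq\delta,\qquad\gamma=\min\{\delta/8,\ c\vartheta^2/12\},
\label{eq:theta}
\end{equation}
with $c$ from Lemma~\ref{lem:poly}. Below, how large $N$ has to be depends only on $\cN$, $\sigma$, and $\delta$. By linearity, we may assume that $\psi$ is pure. Set $|\Psi\rangle=V^{\otimes N}|\psi\rangle$ and suppose, for a contradiction, that $p\equiv\langle\Psi|T|\Psi\rangle>2^{-2\gamma N}$.

\textbf{Applying the test:} Let $|\phi\rangle=T|\Psi\rangle$. We claim that
\begin{equation}
\phi_{B^NE^N}\leq\beta\,\Sigma^{-1}\otimes\Psi_{E^N}.
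\label{eq:dom}
\end{equation}
Write $\Sigma=\sum_bs_b|b\rangle\langle b|$. Let $|v\rangle=\sum_b|b\rangle|v_b\rangle$ be a vector on $B^NE^N$, and let $|u\rangle$ be a unit vector on $R$. Using the Cauchy--Schwarz inequality twice, and then $T^2\leq T$, we find that
\begin{align}
|\langle v,u|\phi\rangle|^2&\leq\Big[\sum_b\big\Vert T|b,u\rangle\big\Vert\,\langle v_b|\Psi_{E^N}|v_b\rangle^{1/2}\Big]^2\\
&\leq\Big[\sum_bs_b\langle b,u|T|b,u\rangle\Big]\Big[\sum_bs_b^{-1}\langle v_b|\Psi_{E^N}|v_b\rangle\Big]\\
&\leq\beta\,\langle v|\Sigma^{-1}\otimes\Psi_{E^N}|v\rangle .
\end{align}
The maximum of the left-hand side over $|u\rangle$ is $\langle v|\phi_{B^NE^N}|v\rangle$, which proves \eqref{eq:dom}.

\textbf{Returning to the image of the channel:} Apply Lemma~\ref{lem:poly} with $P=VV^\dagger$ and $D=\lfloor\vartheta N\rfloor$. For large $N$, we have $D\geq\max\{3,\vartheta N/2\}$, and hence $\Vert\widetilde P-P^{\otimes N}\Vert_\infty\leq2^{-3\gamma N}$. Define the unit vectors
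\begin{equation}
|\zeta\rangle\equiv\frac{P^{\otimes N}|\phi\rangle}{\Vert P^{\otimes N}|\phi\rangle\Vert},\qquad|\chi\rangle\equiv\frac{\widetilde P|\phi\rangle}{\Vert\widetilde P|\phi\rangle\Vert}.
\end{equation}
Since $\Vert P^{\otimes N}|\phi\rangle\Vert\geq\langle\Psi|\phi\rangle=p$ and $\Vert|\phi\rangle\Vert\leq1$, for large $N$ we have
\begin{equation}
\Vert\widetilde P|\phi\rangle\Vert\geq p/2,\qquad\big\Vert|\chi\rangle-|\zeta\rangle\big\Vert\leq2\cdot2^{-\gamma N}.
\label{eq:close}
\end{equation}

Expand $\widetilde P=\sum_{j=1}^Jc_j\,U_j\otimes U_j'$, where $U_j$ and $U'_j$ are tensor products of Heisenberg--Weyl operators on $B^N$ and $E^N$, respectively. Each term acts on at most $D$ pairs, and so $J\leq2^{Nh(\vartheta)}(|B||E|)^{2\vartheta N}$. Orthogonality and $\Vert\widetilde P\Vert_\infty\leq1$ give $\sum_j|c_j|^2\leq1$. For a unitary $U$ on $B$, we have $U\sigma^{-1}U^\dagger\leq\mu^{-1}I\leq\mu^{-1}\sigma^{-1}$, and therefore $U_j\Sigma^{-1}U_j^\dagger\leq\mu^{-D}\Sigma^{-1}$. The operator Cauchy--Schwarz inequality and \eqref{eq:dom} yield
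\begin{equation}
\widetilde P\,\phi_{B^NE^N}\widetilde P^\dagger\leq J\sum_j|c_j|^2(U_j\otimes U_j')\,\phi_{B^NE^N}(U_j\otimes U_j')^\dagger\leq J\mu^{-D}\beta\ \Sigma^{-1}\otimes\tau ,
\end{equation}
where $\tau\equiv\sum_j|c_j|^2U_j'\Psi_{E^N}U_j'^\dagger$ has trace at most one. By \eqref{eq:theta}, $J\mu^{-D}\leq2^{\delta N}$ and $p^{-2}\leq2^{\delta N/2}$. Together with \eqref{eq:close}, this gives
\begin{equation}
\chi_{B^NE^N}\leq4\beta\,2^{3\delta N/2}\ \Sigma^{-1}\otimes\tau .
\label{eq:dom2}
\end{equation}

\textbf{Comparing entropies:} For a state $\varphi$, define
\begin{equation}
G(\varphi)\equiv H(B^NE^N)_\varphi-H(E^N)_\varphi-\Tr\{\varphi_{B^N}\log\Sigma\}.
\end{equation}
Apply operator monotonicity of the logarithm to \eqref{eq:dom2}, and use $-\Tr\{\chi_{E^N}\log\tau\}\geq H(E^N)_\chi$. This gives
\begin{equation}
G(\chi)\geq\log(1/\beta)-\tfrac32\delta N-2 .
\end{equation}
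On the other hand, $|\zeta\rangle=V^{\otimes N}|\psi'\rangle$ for a unit vector $|\psi'\rangle$ on $A^NR$, and $H(\psi'_{A^N})\leq\log|R|$. Lemma~\ref{lem:ref} and \eqref{eq:sc-cond} give
\begin{equation}
G(\zeta)\leq N(C_\lambda+\delta)+\lambda\log|R|\leq\log(1/\beta)-2\delta N .
\end{equation}
Thus $G(\chi)-G(\zeta)\geq\delta N/2-2$. However, \eqref{eq:close}, the Fannes inequality, and $\Vert\log\Sigma\Vert_\infty=N\log(1/\mu)$ imply that $|G(\chi)-G(\zeta)|=O(N2^{-\gamma N})$, with a constant that does not depend on $R$. This is a contradiction for large $N$.
\end{proof}

\subsection{Upper bound on the success probability}
\label{sec:converse}

\begin{proposition}
\label{prop:converse}
Let $C<r<\CEA$ and $\eta>0$. There are $\kappa>0$ and $n_0$ such that, for $n\geq n_0$, every position-based code for $\cN^{\otimes n}$ with $M\geq2^{nr}$ messages and shared state $\psi$ satisfies
\begin{equation}
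p_{\operatorname{succ}}\leq(1+\eta)\,\frac{E_F(\psi)}{M\,n\,q^{\ast}(r)}+2^{-\kappa n}.
\end{equation}
\end{proposition}

\begin{proof}
Write $q^{\ast}=q^{\ast}(r)$, take $\lambda$ as in \eqref{eq:support}, and let $0<\delta<\min\{1,\lambda q^{\ast}/4\}$. Take $\sigma$, $\gamma$, and $N_0$ from Proposition~\ref{prop:sc}, and set
\begin{equation}
\beta\equiv2^{-n(r-\delta)},\qquad a\equiv\frac{\lambda}{(1-\delta)(\lambda q^{\ast}-4\delta)} .
\end{equation}

\textbf{Tests of small level:} Consider any number $L$ of ports, any state $\psi$ of the ports and $R$, and any tests $Z_m$ on $B_m^nR$ of level $\beta$ against $\sigma^{\otimes n}$. Let $\omega=\cN^{\otimes nL}(\psi)$. For a nonempty set $S$ of ports, apply Proposition~\ref{prop:sc} with $N=n|S|$ and level $\beta^{|S|}$. By \eqref{eq:support}, condition \eqref{eq:sc-cond} is equivalent to
\begin{equation}
|S|\geq s_0\equiv\frac{\lambda\log|R|}{n(\lambda q^{\ast}-4\delta)} .
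\end{equation}
For $n\geq N_0$, Lemma~\ref{lem:chernoff} therefore applies with $\xi=2^{-\gamma n}$. Choose $t=(1-\delta)\ln(1/\xi)$, which is at least one for large $n$. We obtain
\begin{equation}
\sum_{m=1}^L\Tr\{Z_m\omega\}\leq\frac an\log|R|+L\,2^{-\delta\gamma n}.
\label{eq:sum}
\end{equation}
The required size of $n$ depends on neither $L$ nor $R$.

\textbf{From dimension to entanglement of formation:} Suppose that $\psi$ is pure, and take $g$ copies of it, with $n$ and $L$ fixed. Project $R^g$ onto a typical subspace of dimension $2^{g(H(R)_\psi+o(1))}$ and renormalize. As $g\to\infty$, this changes the state by $o(1)$ in trace norm. There are now $gL$ ports, and the compressions of their $gL$ tests to the typical subspace still have level $\beta$. By \eqref{eq:sum},
\begin{equation}
g\sum_{m=1}^L\Tr\{Z_m\omega\}-o(g)\leq\frac an\,g\,(H(R)_\psi+o(1))+gL\,2^{-\delta\gamma n}.
\end{equation}
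Dividing by $g$ shows that \eqref{eq:sum} holds with $H(R)_\psi$ in place of $\log|R|$. The left-hand side of \eqref{eq:sum} is linear in $\psi$. Hence, for mixed states, \eqref{eq:sum} holds with $E_F(\psi)$ in place of $\log|R|$.

\textbf{Truncating the decoder:} The operators $b_m\equiv\Tr_{B^n}\{\sigma^{\otimes n}\Lambda^m\}$ are positive semi-definite and sum to $I_R$. Let $\Pi_m$ be the spectral projector of $b_m$ for the interval $[0,\beta]$, and let $Z_m=\Pi_m\Lambda^m\Pi_m$. Then $Z_m$ has level $\beta$, and
\begin{equation}
\sum_m(I-\Pi_m)\leq\beta^{-1}I_R,\qquad\Lambda^m\leq(1+\delta)Z_m+(1+\delta^{-1})(I-\Pi_m).
\label{eq:trunc}
\end{equation}
The first inequality follows from $I-\Pi_m\leq b_m/\beta$, and the second from the operator Cauchy--Schwarz inequality. The state of $R$ does not depend on the message, and $M\beta\geq2^{\delta n}$. Therefore
\begin{equation}
p_{\operatorname{succ}}\leq(1+\delta)\Big[\frac{a\,E_F(\psi)}{Mn}+2^{-\delta\gamma n}\Big]+(1+\delta^{-1})\,2^{-\delta n}.
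\end{equation}
Since $(1+\delta)a\to1/q^{\ast}$ as $\delta\to0$, the proposition follows by choosing $\delta$ small enough and then $\kappa<\min\{\delta,\delta\gamma\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By assumption, $2^{-\kappa n}=o(\min\{1,x_n\})$ for every $\kappa>0$. Proposition~\ref{prop:converse} and $p_{\operatorname{succ}}\leq1$ thus show that the upper limit in \eqref{eq:main} is at most one.

For the lower limit, fix $\delta>0$. Since $C(q^{\ast}+\delta)>r$, there are $r'>r$ and unrestricted codes with at least $2^{nr'}$ messages, cost at most $n(q^{\ast}+2\delta)$, and vanishing error. Apply Proposition~\ref{prop:ach} with
\begin{equation}
M_n'=\min\Big\{M_n,\ \Big\lfloor\frac{Q_n}{n(q^{\ast}+2\delta)}\Big\rfloor\Big\}
\end{equation}
messages. The resulting code has cost at most $Q_n$ and vanishing error. Add $M_n-M_n'$ ports in a fixed product state, and never decode their messages. Since $M_n'\to\infty$, the success probability is
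\begin{equation}
(1-o(1))\frac{M_n'}{M_n}\geq(1-o(1))\,\frac{q^{\ast}}{q^{\ast}+2\delta}\,\min\{1,x_n\}.
\end{equation}
Letting $\delta\to0$ proves \eqref{eq:main}. Taking $x_n$ constant, slightly above or below $1-\varepsilon$, gives \eqref{eq:main-cost}. The converse was proved for $E_F(\psi)$ and achievability for $\log|R|\geq E_F(\psi)$, so both hold for either definition of cost.
\end{proof}

\begin{remark}
Proposition~\ref{prop:sc} also gives an exponential strong converse for Shor's trade-off itself. Let $q>0$ and $r>C(q)$, let $\lambda$ be a supporting slope at $q$, and set $\delta=(r-C(q))/4$. For an unrestricted code with $M\geq2^{nr}$ and $\log|R|\leq nq$, each test $Z_m$ in \eqref{eq:trunc} satisfies \eqref{eq:sc-cond} with $N=n$. For large $n$, the success probability is therefore at most $(1+\delta)2^{-2\gamma n}+(1+\delta^{-1})2^{-\delta n}$.
\end{remark}

\section{Position-based coding over quantum multiple-access channels}
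\label{sec:mac}

We now consider a channel $\cN_{A_1\cdots A_K\to B}$. Call a tuple $(r_j,q_j)_{j=1}^K$ \textit{achievable by position-based codes} if, for all $\varepsilon,\delta>0$ and all large $n$, there is a position-based code for $\cN^{\otimes n}$ with error at most $\varepsilon$ and
\begin{equation}
M_j\geq2^{n(r_j-\delta)},\qquad\frac{Q_j}{M_j}\leq n(q_j+\delta).
\end{equation}
Here $Q_j=\log|R_j|$. The definition differs from that in Section~\ref{sec:prelim} by the division by $M_j$.

\begin{theorem}
\label{thm:mac}
For every finite-dimensional multiple-access channel, a tuple $(r_j,q_j)_{j=1}^K$ with all $r_j>0$ is achievable by position-based codes if and only if it is achievable by unrestricted codes.
\end{theorem}

\begin{proof}
Suppose that the tuple is achievable by unrestricted codes. Take a code with $L_j\geq2^{n(r_j-\delta/2)}$, where $\delta<\min_jr_j$, and apply Proposition~\ref{prop:ach} with $M_j=\lceil2^{n(r_j-\delta)}\rceil$. The second term of \eqref{eq:ach} tends to zero, which proves one direction.

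For the other direction, take a position-based code for $\cN^{\otimes n}$ with parameters $M_j$ and $Q_j$ and error $\varepsilon\leq1/2$. We build an unrestricted code that transmits every port. Let $t=\prod_jM_j$, and consider $t$ rounds, each consisting of one use of $\cN^{\otimes n}$. Sender $j$ divides the rounds into $t/M_j$ groups of size $M_j$. In each group, she takes a fresh copy of her shared state and transmits its $M_j$ ports, one per round, in an order of her choice. Let $Y_j$ be her list of $t/M_j$ permutations. This defines a multiple-access channel $\mathcal W$ with classical inputs $Y_1,\ldots,Y_K$. Its output $O$ consists of all channel outputs and all of the receiver's shares. One use of $\mathcal W$ takes $tn$ uses of $\cN$ and costs sender $j$ exactly $tQ_j/M_j$ ebits.

Let the $Y_j$ be uniform and independent. Then
\begin{equation}
H(Y_j)=\frac t{M_j}\log M_j!\geq t\log(M_j/\e).
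\end{equation}
In a given round, the labels of the $K$ transmitted ports are uniform and independent. The output of that round and the $K$ relevant shares are in the same state as in the original code. By Fano's inequality, the entropy of these labels conditioned on $O$ is at most
\begin{equation}
f\equiv1+\varepsilon\sum_j\log M_j .
\end{equation}
The labels of all rounds determine $Y_1,\ldots,Y_K$. Subadditivity of conditional entropy gives $H(Y_1\cdots Y_K|O)\leq tf$. For every nonempty $\cJ\subseteq[K]$, it follows that
\begin{equation}
I(Y_{\cJ};O|Y_{\cJ^c})\geq\sum_{j\in\cJ}H(Y_j)-tf\geq\sum_{j\in\cJ}t\,[\log(M_j/\e)-f].
\end{equation}

Winter's theorem \cite{Win01} states that, for a classical-input multiple-access channel with independent inputs, nonnegative rates are achievable if their sum over each $\cJ$ is at most $I(Y_{\cJ};O|Y_{\cJ^c})$. Applying it to $\mathcal W$ shows that the tuple
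\begin{equation}
\Big(\frac{\log(M_j/\e)-f}{n},\ \frac{Q_j}{nM_j}\Big)_{j=1}^K
\label{eq:mac-tuple}
\end{equation}
is achievable for $\cN$ by unrestricted codes, provided that its rates are nonnegative.

The messages of the original code are independent of the receiver's shares. Hence Fano's inequality gives $(1-\varepsilon)\sum_j\log M_j\leq1+2n\log|B|$, and so $f/n=O(\varepsilon+1/n)$. Now let $n\to\infty$ and $\varepsilon,\delta\to0$. The rates in \eqref{eq:mac-tuple} are at least $r_j-o(1)>0$, and the entanglement rates are at most $q_j+o(1)$. Thus $(r_j,q_j)_{j=1}^K$ is achievable.
\end{proof}

In particular, reliable position-based codes with positive rates and $Q_j=o(nM_j)$ for all $j$ achieve only rates in the unassisted capacity region. Indeed, the theorem turns them into unrestricted codes of sublinear cost. Discarding the receiver's shares then lowers each conditional mutual information by $o(n)$, as in \eqref{eq:weak}, and Winter's theorem applies to what remains.

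\section{Multi-pulse position-based coding}
\label{sec:multi}

We return to one sender and let her select several smaller ports. A \textit{$(k,\ell)$ multi-pulse code} has blocklength $n=k\ell$, divided into $k$ slots of $\ell$ channel uses. The shared state is an arbitrary state of $R$ and finitely many ports, each a copy of $A^\ell$. Every message is assigned an ordered $k$-tuple of distinct ports, which the sender transmits in the $k$ slots. The decoder is arbitrary, and the cost is $Q=\log|R|$.

\begin{theorem}
\label{thm:multi}
Let $\cN$ be a finite-dimensional channel, and let $C<r<\CEA$. There are constants $c_1,c_2>0$, depending only on $\cN$ and $r$, such that the following holds for every sequence of positive integers $k=k_\ell$. Consider $(k,\ell)$ multi-pulse codes with $M=\lceil2^{k\ell r}\rceil$ messages, as $\ell\to\infty$.
\begin{enumerate}
\item There are such codes with vanishing error and $Q\leq c_2\,\ell\max\{k,2^{\ell r}\}$.
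\item Every sequence of such codes with vanishing error has $Q\geq c_1\,\ell\max\{k,2^{\ell r}\}$ for all large $\ell$.
\end{enumerate}
\end{theorem}

The number of slots may be too large for a union bound. We use the following lemma instead, and prove it in Appendix~\ref{app:cq}.

\begin{lemma}
\label{lem:cq}
Let $x\mapsto\rho^x_O$ be a channel with a finite input alphabet $\mathcal X$, and let $X$ be uniform. For every $M$ and every $a>0$, there is a code for one use of this channel with $M$ messages and error at most
\begin{equation}
\frac{2\,[1+H(X|O)]}{a}+\frac{4M\,2^a}{|\mathcal X|}.
\end{equation}
\end{lemma}

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, part 1]
Choose a pure state $\theta_{R_0A}$ with $|R_0|=|A|$ and $I(R_0;B)>r$. Each port is the sender's share of its own copy of $\theta^{\otimes\ell}$. Let $L=\lceil16\cdot2^{\ell r}\rceil$. If $k\leq L$, let all slots draw from one pool of $L$ ports. If $k>L$, divide the slots into groups with sizes in $[L,2L)$, and give each group a pool with as many ports as it has slots. There are $\max\{k,L\}$ ports in total, and so $Q=\ell\max\{k,L\}\log|A|$.

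Let $\mathcal X$ be the set of ways to fill the slots with distinct ports from their pools. A pool of size $L'$ has at least $(L'!)^{b/L'}\geq(L'/\e)^b$ ordered $b$-tuples of distinct ports. Hence
\begin{equation}
|\mathcal X|\geq(L/\e)^k\geq(16/\e)^k\,2^{nr}\geq M .
\end{equation}
Let $X$ be uniform on $\mathcal X$, and let $O=B^nR$. By \eqref{eq:qww-exp} with $s$ close to one, the port in any given slot can be identified with error $2^{-\Omega(\ell)}$ from the output of that slot and the receiver's shares for its pool. Fano's inequality and subadditivity give
\begin{equation}
H(X|O)\leq k\,2^{-\Omega(\ell)}.
\end{equation}

If $k\leq\ell$, this bound tends to zero. The optimal probability of guessing $X$ from $O$ is $2^{-H_{\min}(X|O)}$ \cite{KRS09}, which is at least $2^{-H(X|O)}$. It therefore suffices to keep the $M$ tuples with the smallest errors. If $k>\ell$, then Lemma~\ref{lem:cq} with $a=k$ gives a code with error at most $2/k+2^{-\Omega(\ell)}+8(\e/8)^k$, which also tends to zero.
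\end{proof}

\subsection{Lower bound on the entanglement}

\begin{proof}[Proof of Theorem~\ref{thm:multi}, part 2]
Let $\varepsilon\to0$ be the error, and set $\Delta=r-C$. Fano's inequality and \eqref{eq:weak} give $(1-\varepsilon)nr-1\leq nC+2Q$. For large $\ell$, it follows that
\begin{equation}
Q\geq k\ell\Delta/3 .
\label{eq:linear}
\end{equation}
It remains to bound $Q$ from below by a multiple of $\ell\,2^{\ell r}$. We pass to a subcode in which no port is used often, and then transmit many of its messages with a single copy of the shared state.

\textbf{Passing to a subcode:} Start with the set $\mathcal M$ of messages whose error is at most $2\varepsilon$. It has at least $M/2$ elements. Let $\tau=4\cdot2^{-\ell r}$, and initially call every slot free. As long as some free slot is filled with the same port by more than a fraction $\tau$ of the messages in $\mathcal M$, keep only those messages and call that slot frozen. Suppose that the process ends with $k'$ free slots. Then
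\begin{equation}
|\mathcal M|\geq\tfrac12\,\tau^{k-k'}M\geq\tfrac12\,4^{k-k'}2^{k'\ell r}.
\end{equation}
If $k'=0$, then two messages in $\mathcal M$ have the same tuple, which is impossible when $2\varepsilon<1/2$. So $k'\geq1$ and $\log|\mathcal M|\geq k'\ell r-1$.

The ports in the frozen slots are common to all of $\mathcal M$ and never occur in a free slot. Transmit them in advance, and let $R'$ consist of $R$ and their outputs. By \eqref{eq:linear},
\begin{equation}
\log|R'|\leq Q+n\log|B|\leq\Big(1+\frac{3\log|B|}{\Delta}\Big)Q .
\label{eq:Rprime}
\end{equation}

\textbf{Transmitting many messages:} Let $\eta=\Delta/(8\log|B|)$. If $k'\tau>\eta$, then $k>\eta\,2^{\ell r}/4$, and \eqref{eq:linear} already gives the required bound. Otherwise, set
\begin{equation}
t=\Big\lfloor\frac{\eta}{k'\tau}\Big\rfloor\geq\frac{\eta}{2k'\tau}.
\end{equation}
Draw $X_1,\ldots,X_t$ independently and uniformly from $\mathcal M$. Let $F_i$ be the set of free slots in which $X_i$ uses a port that is also used by some $X_{i'}$ with $i'\neq i$. A given port occurs in a given free slot with probability at most $\tau$. Hence each free slot belongs to $F_i$ with probability at most $tk'\tau\leq\eta$.

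Now consider $t$ rounds of $k'$ slots each. In round $i$, transmit the ports of $X_i$ in the slots outside $F_i$, and transmit a fixed state in the slots of $F_i$. No port is used twice, and so this is a valid input to $tk'\ell$ uses of $\cN$. Let $O_i$ be the output of round $i$.

For comparison, let $\widetilde O_i$ be the output in the experiment in which only round $i$ takes place and all $k'$ ports of $X_i$ are transmitted. Given $X_i$ and $F_i$, the two experiments have the same marginal on $R'$ and the slots outside $F_i$. Removing $|F_i|$ slots from the conditioning raises a conditional entropy by at most $2|F_i|\,\ell\log|B|$. Since $H(F_i)\leq k'$, we obtain
\begin{align}
H(X_i|O_iR')&\leq k'+H(X_i|O_iR'F_i)\\
&\leq k'+H(X_i|\widetilde O_iR'F_i)+2\eta k'\ell\log|B|\\
&\leq k'+1+2\varepsilon\log|\mathcal M|+k'\ell\Delta/4 .
\end{align}
The last step is Fano's inequality for the original decoder. For large $\ell$, uniformly in $k'$, it follows that
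\begin{equation}
I(X_1\cdots X_t;O_1\cdots O_tR')\geq\sum_{i=1}^t\big[\log|\mathcal M|-H(X_i|O_iR')\big]\geq tk'\ell\,(r-\Delta/2).
\end{equation}
By \eqref{eq:weak}, the left-hand side is at most $tk'\ell C+2\log|R'|$. Therefore
\begin{equation}
\log|R'|\geq\frac{tk'\ell\Delta}{4}\geq\frac{\eta\Delta}{32}\,\ell\,2^{\ell r}.
\end{equation}
Together with \eqref{eq:Rprime}, this completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have determined, including the leading constant, how much entanglement is needed by a sender who only selects a port, at every rate strictly between the unassisted and entanglement-assisted capacities and every fixed error in $(0,1)$. Correlations among the ports save nothing to leading order. At vanishing error, the same cost per message applies to multiple-access channels. For a single sender, dividing the block into many slots removes the exponential overhead once the number of slots is comparable to $2^{\ell r}$.

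Several questions remain open. We have not determined the leading constant for multi-pulse codes, or the dependence on a fixed error for several senders. Theorem~\ref{thm:main} does not cover rates that approach $\CEA$ with the blocklength, and it does not give the exponent when the success probability is exponentially small. It would also be interesting to know whether Lemma~\ref{lem:chernoff} yields the exact entanglement cost of protocols based on convex splitting, in which it is the receiver who selects a port.

\appendix

\section{Proof of Lemma~\ref{lem:ref}}
\label{app:ref}

For a state $\omega$ on $B^N$, let $\bar\omega$ be the average of its $N$ single-system marginals.

\bigskip
\textbf{Entropy after a random permutation.} Let $L=Nl$, and let $\Omega_l$ be the average of $\omega^{\otimes l}$ over all permutations of its $L$ systems. We first show that
\begin{equation}
\liminf_{l\to\infty}\frac1LH(\Omega_l)\geq H(\bar\omega).
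\label{eq:twirl}
\end{equation}
Fix $\nu>0$, and choose $\alpha>1$ such that the R\'enyi entropy satisfies $H_\alpha(\bar\omega)>H(\bar\omega)-\nu$. Fix an informationally complete POVM on $B$, and let $p_\tau$ be its outcome distribution on a state $\tau$. By continuity, there is $b>0$ such that $\Vert p_\tau-p_{\bar\omega}\Vert_\infty\leq2b$ implies $H_\alpha(\tau)\geq H(\bar\omega)-\nu$.

Let $\Gamma$ be the test that applies this POVM to all $L$ systems and accepts if the empirical distribution is within $b$ of $p_{\bar\omega}$ in the same norm. It is permutation invariant. By the law of large numbers for the $l$ independent blocks,
\begin{equation}
\Tr\{\Gamma\Omega_l\}=\Tr\{\Gamma\omega^{\otimes l}\}\to1 .
\end{equation}
Let $\Pi$ project onto the eigenspaces of $\Omega_l$ with eigenvalue at least $2^{-L(H(\bar\omega)-2\nu)}$, and set $Y=\sqrt\Gamma\,\Pi\sqrt\Gamma$. Then $0\leq Y\leq\Gamma$ and $\Tr\{Y\}\leq2^{L(H(\bar\omega)-2\nu)}$.

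If $\Vert p_\tau-p_{\bar\omega}\Vert_\infty>2b$, then Hoeffding's inequality gives $\Tr\{Y\tau^{\otimes L}\}\leq2\e^{-2b^2L}$. Otherwise, H\"older's inequality gives
\begin{equation}
\Tr\{Y\tau^{\otimes L}\}\leq\big[\Tr\{Y\}\,2^{-LH_\alpha(\tau)}\big]^{(\alpha-1)/\alpha}\leq2^{-L\nu(\alpha-1)/\alpha}.
\end{equation}
So $\Tr\{Y\tau^{\otimes L}\}$ is exponentially small, uniformly in $\tau$. The de Finetti reduction of \cite{CKR09} states that every permutation-invariant state on $B^L$ is at most $(L+1)^{|B|^2}\int\tau^{\otimes L}d\tau$, for a fixed probability measure $d\tau$ on states. Hence $\Tr\{Y\Omega_l\}\to0$, and the gentle operator lemma gives $\Tr\{\Pi\Omega_l\}\to0$. It follows that $H(\Omega_l)\geq(1-o(1))L(H(\bar\omega)-2\nu)$. Since $\nu$ is arbitrary, \eqref{eq:twirl} holds.

\bigskip
\textbf{A bound for each input.} For a state $\rho$ on $A^N$, let $\omega=\cN^{\otimes N}(\rho)$ and
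\begin{equation}
g\equiv\frac1N\big[(1-\lambda)H(\rho)-H(\widehat{\cN}^{\otimes N}(\rho))\big].
\end{equation}
Apply Lemma~\ref{lem:shor} to the uniform ensemble of all permutations of the $L$ systems of $\rho^{\otimes l}$. Its entanglement rate is $q=H(\rho)/N$, and its average output is $\Omega_l$. This gives $g+H(\Omega_l)/L\leq C(q)-\lambda q\leq C_\lambda$. By \eqref{eq:twirl},
\begin{equation}
g+H(\bar\omega)\leq C_\lambda .
\label{eq:pair}
\end{equation}

\bigskip
\textbf{One reference state for all inputs.} Let $\mathcal K$ be the closure of the set of pairs $(\bar\omega,g)$ obtained from all $N$ and $\rho$. It is compact. It is also convex, because tensor products of inputs realize all rational convex combinations. By continuity, \eqref{eq:pair} holds on all of $\mathcal K$.

For a state $\tau_B$, define $\sigma_\tau\equiv2^{-\delta}\tau+(1-2^{-\delta})I/|B|$. The function $g-\Tr\{\bar\omega\log\sigma_\tau\}$ is continuous, affine in $(\bar\omega,g)$, and convex in $\tau$. At $\tau=\bar\omega$, it is at most $g+H(\bar\omega)+\delta\leq C_\lambda+\delta$. By the minimax theorem, there is a single $\tau$ such that
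\begin{equation}
g-\Tr\{\bar\omega\log\sigma_\tau\}\leq C_\lambda+\delta\qquad\text{for all }(\bar\omega,g)\in\mathcal K .
\end{equation}
Since $\Tr\{\omega\log\sigma_\tau^{\otimes N}\}=N\Tr\{\bar\omega\log\sigma_\tau\}$, this is \eqref{eq:ref} with $\sigma=\sigma_\tau$.

\section{Proof of Lemma~\ref{lem:cq}}
\label{app:cq}

We use a test built from the derivative of the logarithm, as in the decoder of \cite{BT23}. Let $\rho=\rho_{XO}$ be the joint state of the input and output, and restrict $O$ to the support of $\rho_O$. Then $\Upsilon\equiv I_X\otimes\rho_O$ is positive definite, and $\rho\leq\Upsilon$ because $X$ is classical. For $u\geq0$, define $S_u\equiv\rho+2^{-u}\Upsilon$ and
\begin{equation}
f(u)\equiv\Tr\{\rho\log S_u\},\qquad\mathcal L_u(Y)\equiv\int_0^\infty(S_u+y)^{-1}\,Y\,(S_u+y)^{-1}\,dy .
\end{equation}
The map $\mathcal L_u$ is the derivative of the natural logarithm at $S_u$. It is positive and self-adjoint, and $\mathcal L_u(S_u)=I$. Hence $T_u\equiv\mathcal L_u(\rho)$ is a test, and
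\begin{equation}
-f'(u)=\Tr\{(I-T_u)\rho\}=2^{-u}\Tr\{T_u\Upsilon\}.
\end{equation}
Operator monotonicity of the logarithm gives $f(0)\leq1-H(O)$ and $f(a)\geq-H(XO)$. By the mean value theorem, there is $u\in(0,a)$ such that
\begin{equation}
\Tr\{(I-T_u)\rho\}\leq\frac{1+H(X|O)}{a}.
\end{equation}
For this $u$, we also have
\begin{equation}
\Tr\{T_u(\rho_X\otimes\rho_O)\}=\frac{2^u\Tr\{(I-T_u)\rho\}}{|\mathcal X|}\leq\frac{2^a}{|\mathcal X|}.
\end{equation}
Apply \eqref{eq:qww} with $K=1$, with the test $T_u$, and with a shared uniform copy of $X$ as the state $\theta$. Fixing the best values of the $M$ shared random variables gives the required codebook.

\begin{thebibliography}{AKLV13}

\bibitem[AJ22]{AJ22} A.~Anshu and R.~Jain. Efficient methods for one-shot quantum communication. \textit{npj Quantum Information}, 8:97, 2022. arXiv:1809.07056.

\bibitem[AJW19]{AJW19} A.~Anshu, R.~Jain, and N.~A. Warsi. Building blocks for communication over noisy quantum networks. \textit{IEEE Trans. Inf. Theory}, 65:1287--1306, 2019.

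\bibitem[AKLV13]{AKLV13} I.~Arad, A.~Kitaev, Z.~Landau, and U.~Vazirani. An area law and sub-exponential algorithm for 1D systems. 2013. arXiv:1301.1162.

\bibitem[AW02]{AW02} R.~Ahlswede and A.~Winter. Strong converse for identification via quantum channels. \textit{IEEE Trans. Inf. Theory}, 48:569--579, 2002.

\bibitem[BSST02]{BSST02} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \textit{IEEE Trans. Inf. Theory}, 48:2637--2655, 2002.

\bibitem[BT23]{BT23} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. 2023. arXiv:2310.09014.

\bibitem[BT26a]{BT26a} S.~Beigi and M.~Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. 2026. arXiv:2609.11771.

\bibitem[BT26b]{BT26b} S.~Beigi and M.~Tomamichel. Norm bounds on sums of positive operators with applications to monogamy games and quantum key distribution. 2026. arXiv:2611.05943.

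\bibitem[Che23]{Che23} H.-C. Cheng. Simple and tighter derivation of achievability for classical communication over quantum channels. \textit{PRX Quantum}, 4:040330, 2023.

\bibitem[CKR09]{CKR09} M.~Christandl, R.~K\"onig, and R.~Renner. Postselection technique for quantum channels with applications to quantum cryptography. \textit{Phys. Rev. Lett.}, 102:020504, 2009.

\bibitem[CL24]{CL24} E.~Chitambar and F.~Leditzky. On the duality of teleportation and dense coding. \textit{IEEE Trans. Inf. Theory}, 70, 2024. arXiv:2302.14798.

\bibitem[CT26]{CT26} H.-C. Cheng and M.~Tomamichel. No information transmission through quantum channels above capacity. 2026. arXiv:2609.08998.

\bibitem[CZG+22]{CZG23} A.~Cox, Q.~Zhuang, C.~Gagatsos, B.~Bash, and S.~Guha. Transceiver designs to attain the entanglement assisted communications capacity. 2022. arXiv:2208.07979.

\bibitem[DHW08]{DHW08} I.~Devetak, A.~W. Harrow, and A.~Winter. A resource framework for quantum Shannon theory. \textit{IEEE Trans. Inf. Theory}, 54:4587--4618, 2008.

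\bibitem[DPW19]{DPW19} D.~Ding, D.~S. Pavlichin, and M.~M. Wilde. Quantum channel capacities per unit cost. \textit{IEEE Trans. Inf. Theory}, 65:418--435, 2019. arXiv:1705.08878.

\bibitem[Hol98]{Hol98} A.~S. Holevo. The capacity of the quantum channel with general signal states. \textit{IEEE Trans. Inf. Theory}, 44:269--273, 1998.

\bibitem[IH09]{IH09} S.~Ishizaka and T.~Hiroshima. Quantum teleportation scheme by selecting one of multiple output ports. \textit{Phys. Rev. A}, 79:042306, 2009.

\bibitem[KBK+26]{KBK26} T.~V. Kondra, R.~Brinster, H.~Kampermann, D.~Bru\ss, and N.~Wyderka. Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels. 2026. arXiv:2608.01308.

\bibitem[KRS09]{KRS09} R.~K\"onig, R.~Renner, and C.~Schaffner. The operational meaning of min- and max-entropy. \textit{IEEE Trans. Inf. Theory}, 55:4337--4347, 2009.

\bibitem[KW04]{KW04} M.~Koashi and A.~Winter. Monogamy of quantum entanglement and other correlations. \textit{Phys. Rev. A}, 69:022309, 2004.

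\bibitem[MW14]{MW14} W.~Matthews and S.~Wehner. Finite blocklength converse bounds for quantum channels. \textit{IEEE Trans. Inf. Theory}, 60:7317--7329, 2014.

\bibitem[PS97]{PS97} A.~Panconesi and A.~Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds. \textit{SIAM J. Comput.}, 26:350--368, 1997.

\bibitem[QWW18]{QWW18} H.~Qi, Q.~Wang, and M.~M. Wilde. Applications of position-based coding to classical communication over quantum channels. \textit{J. Phys. A}, 51:444002, 2018. arXiv:1704.01361.

\bibitem[Sho04]{Sho04} P.~W. Shor. The classical capacity achievable by a quantum channel assisted by limited entanglement. \textit{Quantum Inf. Comput.}, 4:537--545, 2004. arXiv:quant-ph/0402129.

\bibitem[SW97]{SW97} B.~Schumacher and M.~D. Westmoreland. Sending classical information via noisy quantum channels. \textit{Phys. Rev. A}, 56:131--138, 1997.

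\bibitem[TFKW13]{TFKW13} M.~Tomamichel, S.~Fehr, J.~Kaniewski, and S.~Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. \textit{New J. Phys.}, 15:103002, 2013. arXiv:1210.4359.

\bibitem[WH21]{WH21} K.~Wang and M.~Hayashi. Permutation enhances classical communication assisted by entangled states. \textit{IEEE Trans. Inf. Theory}, 67, 2021. arXiv:2001.01845.

\bibitem[Wil17]{Wil17} M.~M. Wilde. \textit{Quantum Information Theory}. Cambridge University Press, second edition, 2017.

\bibitem[Win01]{Win01} A.~Winter. The capacity of the quantum multiple-access channel. \textit{IEEE Trans. Inf. Theory}, 47:3059--3065, 2001.

\end{thebibliography}

\end{document}
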